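# THE PRICE OF MIMICKING THE WIENER FILTER OF A STATIONARY GAUSSIAN FIELD

Claude

*Autonomous unpublished manuscript*

A stationary Gaussian field is observed in white noise of small intensity $\epsilon$ on a bounded open convex set in $\mathbb R^d$, $d\ge2$, and its value at a given point of this set is to be recovered. The spectral measure is unknown and is restricted only by bounds on its total mass and on one moment of positive order. We determine, up to powers of $\log\log(1/\epsilon)$, the smallest factor within which one filter can match the Wiener risk (plus $\epsilon^2$) for all such spectra. This factor is $(\log(1/\epsilon))^{d-1}$. The exponent $d-1$ persists for band-limited fields, although for these the price of adaptation in integrated risk is at most of order $\log\log(1/\epsilon)$.

*2020 Mathematics Subject Classification.* Primary 60G35, 62M20; Secondary 62M40, 62C20.

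*Key words and phrases.* Adaptive filtering, Bayesian oracle, pointwise risk, stationary random field, Wiener filter.

## 1. Introduction

Let $\Omega\subset\mathbb R^d$ be a bounded open convex set, and let a centered stationary Gaussian field $f$ be observed in the model

$$dX(t)=f(t)\,dt+\epsilon\,dW(t),\qquad t\in\Omega, \tag{1}$$

where the white noise $W$ is independent of $f$ and $\epsilon$ is known. We want to recover $f(t_0)$, $t_0\in\Omega$, under quadratic loss. The best estimator is the Wiener filter $E(f(t_0)\mid X)$, known in spatial statistics as the kriging predictor. It depends on the spectral measure $\mu$ of the field, so it is an oracle when $\mu$ is unknown. Denote its risk by $R_\mu$. How close to $R_\mu$ can one get from the same observation without knowing $\mu$?

For deterministic signals of unknown smoothness, pointwise adaptation costs a logarithmic factor (Lepski (1990)), while adaptation in $L_2$ costs nothing in rate. Babenko and Belitser (2011) found that this distinction can disappear for random signals. For Gaussian processes on an interval whose Fourier coefficients have variances $i^{-2\beta}$, with $\beta$ unknown, their empirical Bayes filter attains the pointwise oracle risk up to a constant. The $L_2$ version of that result is due to Belitser and Enikeeva (2008). In spatial statistics, plug-in kriging is known to be asymptotically efficient under equivalence or contiguity conditions on the fitted and the true Gaussian laws; see Stein (1999) and Putter and Young (2001).

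The closest results that assume no form for the oracle belong to Juditsky and Nemirovski (2009). On the lattice $\mathbb Z^d$ they mimic an unknown linear filter of width $T$ and norm of order $\rho T^{-d/2}$, losing a factor of order $\rho^6\log T$ in the pointwise quadratic risk. Their procedure reads a window four times as wide as that of the oracle. Sharper bounds for one-dimensional signals in or near an unknown shift-invariant subspace were obtained by Ostrovskii, Harchaoui, Juditsky and Nemirovski (2018) and by Ostrovskii (2024). These results might suggest that an unknown spectrum should cost one logarithm in every dimension.

We show that this is false when the filter and the oracle see the same data. Put $L=\log(1/\epsilon)$. For arbitrary fixed $\beta,Q>0$, let $\mathcal M$ consist of all spectral measures with $\int(1+|\omega|)^{2\beta}d\mu\le Q$. We prove that, for $d\ge2$ and small $\epsilon$,

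$$c\,\Big(\frac{L}{\log^3L}\Big)^{d-1}\le\ \inf_{\tilde f}\ \sup_{\mu\in\mathcal M}\ \frac{E_\mu(\tilde f-f(t_0))^2}{R_\mu+\epsilon^2}\ \le C\,L^{d-1}\log L, \tag{2}$$

where the infimum is over all filters, that is, measurable functions of $X$.

The upper bound (Theorem 3.1) is attained by a filter that does not use $\beta$ or $Q$, and the factor lost does not depend on the norm of the oracle. The lower bound (Theorem 4.1) already holds for band-limited fields. Its exponent is also reached, along a sequence of noise levels, by a single field that does not depend on $\epsilon$. In integrated risk, by contrast, the price is at most of order $L$ in every dimension, and at most of order $\log L$ for band-limited fields. Thus the gap between pointwise and global adaptation returns for random fields of unknown spectrum, and for $d\ge3$ it is wider than Lepski's logarithm.

The exponent $d-1$ is the dimension of a hypersurface in frequency space. If a kernel $w$ filters the field well, the spectrum concentrates near the set $\{\widehat w=1\}$. At precision $\epsilon$, a unit piece of this set carries at most of order $L^{d-1}$ degrees of freedom, and this gives the upper bound. For the lower bound we use fields that nearly solve an elliptic equation with shifted arguments. The oracle then has a mean value formula and a risk of order $\epsilon^2$. A filter that is slightly unsure of the frequencies needs $1-\widehat w$ to vanish on the hypersurface to second order, and the window is too small for a kernel of moderate norm to achieve this.

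## 2. Preliminaries

Throughout, $d\ge2$, $t_0=0\in\Omega\subset[-r,r]^d$ and $L\ge3$. Convexity of $\Omega$ is needed only in Section 4. Positive constants $c,C$ may change from line to line. They depend only on $d$, $\Omega$ and the parameters of the class of spectra. We write $\|\cdot\|$ for the $L_2$ norm, $e_\omega(t)=e^{i\omega\cdot t}$, and $\widehat w(z)=\int w(t)e^{iz\cdot t}dt$ for $z\in\mathbb C^d$. Observing (1) means observing $X(u)=\int uf+\epsilon W(u)$ for $u\in L_2(\Omega)$.

The signal is a real, centered, measurable, strictly stationary field with $Ef(t)f(0)=\int e_\omega(t)\,d\mu(\omega)$, where $\mu$ is a finite symmetric measure. Besides $\mathcal M$ we use the band-limited class

$$\mathcal M_\kappa=\{\mu\in\mathcal M:\ \mu(|\omega|>\kappa)=0\},\qquad\kappa>0 .$$

The risk of the best linear filter is

$$R_\mu=\min_{w\in L_2(\Omega)}\Big\{\int|1-\widehat w|^2d\mu+\epsilon^2\|w\|^2\Big\}. \tag{3}$$

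Complex kernels are allowed, since taking the real part does not increase the risk. For Gaussian $f$, $R_\mu$ is the Bayes risk.

*Remark 2.1.* If $\|w\|$ is below a small constant, then $|\widehat w|\le1/2$ on $\mathbb R^d$. Hence $R_\mu\ge c\min\{\mu(\mathbb R^d),\epsilon^2\}$. The term $\epsilon^2$ in (2) therefore matters only for fields of variance below $\epsilon^2$.

Let $\lambda_j$ be the eigenvalues of the covariance operator $T=\int e_\omega\otimes e_\omega\,d\mu$ on $L_2(\Omega)$. The Wiener risk integrated over $\Omega$ equals $\bar R_\mu=\sum_j\epsilon^2\lambda_j/(\lambda_j+\epsilon^2)$. For a finite-dimensional subspace $V$,

$$E\operatorname{dist}^2(f,V)=\int\operatorname{dist}^2(e_\omega,V)\,d\mu=\operatorname{tr}(P_{V^\perp}T),$$

and

$$\bar R_\mu\le\min_V\Big\{\epsilon^2\dim V+\int\operatorname{dist}^2(e_\omega,V)\,d\mu\Big\}\le2\bar R_\mu . \tag{4}$$

The first inequality holds because $\epsilon^2T(T+\epsilon^2)^{-1}$ is dominated both by $\epsilon^2I$ and by $T$. For the second, take the span of the eigenvectors with $\lambda_j>\epsilon^2$.

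To compare $\bar R_\mu$ with $R_\mu$ we need two lemmas. For $w\in L_2(\Omega)$ define the envelope

$$M_w(x)=\sup_{z\in\mathbb C^d}|\widehat w(x+z)|\,e^{-2r|z|_1},\qquad x\in\mathbb R^d .$$

**Lemma 2.1.** *We have $M_w(x)\le e^{2r|x-y|_1}M_w(y)$ and $\int M_w^2\le C\|w\|^2$. Consequently $\sum_{x\in\Xi}M_w(x)^2\le C\|w\|^2$ for every $1$-separated set $\Xi\subset\mathbb R^d$.*

*Proof.* The first claim is the triangle inequality. By Taylor's formula,

$$M_w(x)^2\le\sum_\alpha(2r)^{-2|\alpha|}|\partial^\alpha\widehat w(x)|^2.$$

By Plancherel's identity, the integral of this sum is at most $(2\pi)^d\|w\|^2\sum_\alpha4^{-|\alpha|}$. The last claim follows from the first two. □

The next lemma is an analytic counterpart of the fact that polynomials of degree $n$ on an algebraic hypersurface of degree $m$ form a space of dimension $O(mn^{d-1})$. Let $H^2$ be the Hardy space of the unit polydisc, normed by the $\ell_2$ norm of the Taylor coefficients. Let $\Pi_n$ be the orthogonal projection onto $\mathcal P_n=\operatorname{span}\{z^\alpha:\max_j\alpha_j<n\}$. By the Cauchy–Schwarz inequality, for $|z|_\infty\le e^{-2}$,

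$$|F(z)|\le C\|F\|_{H^2},\qquad\text{and}\qquad|F(z)|\le Ce^{-2n}\|F\|_{H^2}\quad\text{if }\Pi_nF=0 . \tag{5}$$

**Lemma 2.2.** *Let $G$ be analytic in the unit polydisc, with $|G|\le1$ and $|G(0)|\ge e^{-m}$. For every $n\in\mathbb N$ there is a closed subspace of $H^2$, of codimension at most $mn^{d-1}$, whose elements satisfy*

$$|F(z)|\le C\big(e^n|G(z)|+e^{-n}\big)\|F\|_{H^2},\qquad|z|_\infty\le e^{-2}.$$

*Proof.* The map $p\mapsto\Pi_n(Gp)$ is a contraction of $\mathcal P_n$. If monomials are ordered by total degree, its matrix is triangular with diagonal entries $G(0)$. So the product of its $n^d$ singular values is at least $e^{-mn^d}$, and at most $mn^{d-1}$ of them are smaller than $e^{-n}$.

Require $\Pi_nF$ to be orthogonal to the corresponding left singular vectors. Then $\Pi_n(F-Gp)=0$ for some $p$ with $\|p\|_{H^2}\le e^n\|F\|_{H^2}$. Apply (5) to $p$ and to $F-Gp$. □

**Theorem 2.1.** *For every $\mu\in\mathcal M$,* $\ \bar R_\mu\le C(L^{d-1}R_\mu+\epsilon^2)$.

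*Proof.* Let $w$ attain (3) and put $g=1-\widehat w$. We construct a closed subspace $H\subset L_2(\Omega)$ of codimension at most $C\|w\|^2L^{d-1}$ such that

$$|\widehat u(\omega)|\le C(|g(\omega)|+\epsilon)\|u\|,\qquad u\in H,\ \omega\in\mathbb R^d. \tag{6}$$

This says that $\operatorname{dist}(e_{-\omega},H^\perp)\le C(|g(\omega)|+\epsilon)$, so the theorem follows from (4) with $V=H^\perp$.

Outside the compact set $A=\{|\widehat w|\ge1/2\}$, inequality (6) holds for all $u$. The open set $O=\{M_w>1/4\}$ has volume at most $C\|w\|^2$. For $x\in A$, let $\ell(x)$ be the sup-norm distance from $x$ to $O^c$. Lemma 2.1 gives $\ell(x)\ge c$.

By Vitali's lemma there are finitely many disjoint cubes $\{|\omega-x_j|_\infty<\ell_j\}\subset O$, with $\ell_j=\ell(x_j)$, whose triples cover $A$. In particular, $\sum_j\ell_j^d\le C\|w\|^2$. Choose $y_j\notin O$ with $|y_j-x_j|_\infty=\ell_j$. Then the cubes $K_j=\{|\omega-y_j|_\infty\le4\ell_j\}$ cover $A$.

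Fix $j$ and substitute $\omega=y_j+4e^2\ell_jz$, so that $K_j$ lies in $|z|_\infty\le e^{-2}$. Since $M_w(y_j)\le1/4$, we have $|g(y_j)|\ge3/4$. For the same reason, there is an integer $1\le m\le C\ell_j$ such that, on the unit polydisc in $z$,

$$|g|\le e^m,\qquad|\widehat u|\le e^m\|u\|\quad\text{for all }u\in L_2(\Omega).$$

We impose two groups of linear conditions on $u$, regarding $\widehat u$ as a function of $z$.

First require $\Pi_{2m}\widehat u=0$. These are $(2m)^d$ conditions. By (5), they give (6) at the points of $K_j$ where $|g|>e^{-m}$.

Next let $k$ run through $m,2m,4m,\dots$, stopping at the first value that is at least $L$. Apply Lemma 2.2 with $n=3k$ and $G=(e^{-m}g)^6$, for which $|G(0)|\ge e^{-12m}$. After at most $12m(3k)^{d-1}$ conditions we have, on $K_j\cap\{|g|\le e^{-k}\}$,

$$|\widehat u|\le Ce^{m-3k}\|u\|\le Ce^{-2k}\|u\| .$$

At a point of $K_j$ where $|g|\le e^{-m}$, use the largest listed $k$ with $|g|\le e^{-k}$. Then either $e^{-2k}<|g|$ or $e^{-2k}\le\epsilon$, and (6) follows.

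Since $d\ge2$, the number of conditions for $K_j$ is at most $Cm(m+L)^{d-1}\le C\ell_j^dL^{d-1}$. Summing over $j$ completes the proof. □

## 3. Adaptive filtering by penalized least squares

We first estimate $f$ in $L_2(D)$, for an open set $D\subset\Omega$, by fitting a sum of plane waves. For $b\in\mathbb Z^d$ and $\theta\in\mathbb R^d$ put

$$a_{b,\theta}(t)=e^{ib\cdot t}\sum_{l=0}^{\lceil L\rceil}\frac{(i\theta\cdot t)^l}{l!}.$$

If $\omega$ lies in the cell $b+[0,1)^d$, write $a_\omega=a_{b,\omega-b}$. Taylor's formula gives

$$\sup_{t\in\Omega}|e_\omega(t)-a_\omega(t)|\le C\epsilon. \tag{7}$$

A model is a finitely supported family $s=(s_b)_{b\in\mathbb Z^d}$ of nonnegative integers. With $|s|=\sum_bs_b$, define

$$\mathcal F_s=\Big\{\operatorname{Re}\sum_b\sum_{j=1}^{s_b}c_{bj}\,a_{b,\theta_{bj}}:\ c_{bj}\in\mathbb C,\ \theta_{bj}\in\mathbb R^d\Big\},\qquad\Delta_s=|s|\log L+\sum_{b:\,s_b>0}\log(2+|b|).$$

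Let $\mathcal N_s$ be a maximal $\epsilon\sqrt{|s|}$-separated subset of $\mathcal F_s$ in $L_2(D)$, with $\mathcal N_0=\{0\}$. The estimator $\tilde v_D$ is the function $v$ in a pair $(s,v)$, $v\in\mathcal N_s$, that minimizes

$$\|v\|^2-2X(v)+K\epsilon^2\Delta_s . \tag{8}$$

Here $K=K(d)$ is a large constant, and ties are broken by a fixed enumeration.

Now let $D_0$ be the open ball with center $0$ and radius $\frac12\operatorname{dist}(0,\partial\Omega)$. For each $y\in D_0$, the shifted observation $dX(t-y)$, $t\in D_0$, is available. Let $\tilde v^{\,y}$ be the estimator $\tilde v_{D_0}$ computed from it, taken in a version jointly measurable in $y$. Then $\tilde v^{\,y}(y)$ estimates $f(0)$. Our filter is

$$f^*=\frac1{|D_0|}\int_{D_0}\tilde v^{\,y}(y)\,dy. \tag{9}$$

*Remark 3.1.* Criterion (8) is a model selection rule of the kind studied by Barron, Birgé and Massart (1999). Averaging over shifts is the device of Coifman and Donoho (1995). We make no claim that (8) can be minimized efficiently.

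Discretizing the frequencies to precision $\epsilon$ would cost $L$ per wave and give the exponent $d$ in (2). The next lemma reduces this cost to $\log L$. Its proof combines the random separation argument of Dudley (1978) with the following theorem of Warren (1968): $k\ge p$ real polynomials of degree at most $m$ in $p$ variables realize at most $(4emk/p)^p$ sign patterns in $\{-1,1\}^k$.

**Lemma 3.1.** *Let $\Psi$ be a polynomial map of degree at most $m$, $m\ge1$, from $\mathbb R^p$ to a Euclidean space. An $\eta$-separated subset of $\Psi(\mathbb R^p)$ contained in a ball of radius $x\eta$, $x\ge1$, has at most $(Cmx)^{2p}$ points, where $C$ is absolute.*

*Proof.* Normalize the ball to be the unit ball, and let the set have $N\ge2$ points. Consider the function $v\mapsto\langle\xi,v\rangle+\xi_0$, where $(\xi,\xi_0)$ is standard Gaussian. The probability that it has opposite signs at $v$ and $v'$ is $1/\pi$ times the angle between $(v,1)$ and $(v',1)$. The sine of this angle is at least $|v-v'|/2$. So for two points of our set the probability is at least $1/(2\pi x)$.

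By the union bound, some $k=\lceil4\pi x\log N\rceil+p$ such functions give all $N$ points different strict sign patterns. Warren's theorem shows that $y=N^{1/p}$ satisfies

$$y\le4em(4\pi x\log y+2)\le Cmx\sqrt y .\qquad\square$$

The next lemma replaces an arbitrary subspace by one spanned by waves. It is a form of volume sampling (Deshpande, Rademacher, Vempala and Wang (2006)). The matrix version of the identity in its proof appears in Dereziński, Khanna and Mahoney (2020).

**Lemma 3.2.** *Let $A\subset\mathbb R^d$ be a Borel set and let $V\subset L_2(D)$ be a finite-dimensional subspace. There is a finite set $S\subset A$ such that $V_S=\operatorname{span}\{a_\omega:\omega\in S\}$ satisfies*

$$\epsilon^2|S|+\int_A\operatorname{dist}^2(a_\omega,V_S)\,d\mu\le2\Big(\epsilon^2\dim V+\int_A\operatorname{dist}^2(a_\omega,V)\,d\mu\Big).$$

*Proof.* Let $\lambda_j'$ be the eigenvalues of $\int_Aa_\omega\otimes a_\omega\,d\mu$. Let $\Gamma_k$ be the Gram determinant of $a_{\omega_1},\dots,a_{\omega_k}$, with $\Gamma_0=1$. By the Cauchy–Binet formula, $\frac1{k!}\int_{A^k}\Gamma_k\,d\mu^k$ is the $k$th elementary symmetric function of the $\lambda'_j$.

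Draw a tuple $S$ of random length $k\ge0$ with law proportional to $\epsilon^{-2k}\Gamma_k\,d\mu^k/k!$. Its length has generating function $\prod_j(\epsilon^2+\lambda_j'x)/(\epsilon^2+\lambda_j')$, so

$$E|S|=\sum_j\frac{\lambda_j'}{\lambda_j'+\epsilon^2}.$$

The identity $\Gamma_{k+1}=\Gamma_k\operatorname{dist}^2(a_{\omega_{k+1}},V_S)$ gives $E\int_A\operatorname{dist}^2(a_\omega,V_S)\,d\mu=\epsilon^2E|S|$. Thus the left side of the asserted inequality has mean $2\epsilon^2E|S|$. The argument for the first inequality in (4) bounds this mean by the right side. □

**Theorem 3.1.** *Let $d\ge2$, let $\Omega\ni0$ be bounded and open, and let $f$ be strictly stationary, not necessarily Gaussian, with $\mu\in\mathcal M$. Then*

$$E(f^*-f(0))^2\le C\,L^{d-1}\log L\,(R_\mu+\epsilon^2), \tag{10}$$

$$E\|\tilde v_\Omega-f\|^2\le C\,L\,(\bar R_\mu+\epsilon^2). \tag{11}$$

*If $\mu\in\mathcal M_\kappa$, the factor $L$ in (11) can be replaced by $\log L$.*

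*Proof.* We work in $L_2(D)$ and first condition on $f$. Put

$$Y_{s,v}=2\epsilon W(v-f)-\tfrac12\|v-f\|^2-K\epsilon^2\Delta_s .$$

Then

$$E\sum_{s,v}e^{Y_{s,v}/(8\epsilon^2)}=\sum_se^{-K\Delta_s/8}\sum_{v\in\mathcal N_s}e^{-\|v-f\|^2/(32\epsilon^2)}. \tag{12}$$

The set $\mathcal F_s$ is the image of $\mathbb R^{(d+2)|s|}$ under a polynomial map of degree at most $\lceil L\rceil+1$ with values in a finite-dimensional space. For $s\neq0$, Lemma 3.1 therefore bounds the inner sum by

$$\sum_{x=1}^\infty\Big[(CLx)^{2(d+2)}e^{-(x-1)^2/32}\Big]^{|s|}\le L^{C_1|s|},\qquad C_1=C_1(d).$$

If $K/8\ge\max\{d+1,C_1+1\}$, then (12) is at most

$$\prod_b\Big(1+(2+|b|)^{-d-1}\sum_{j\ge1}L^{-j}\Big)\le C.$$

Hence $E\sup Y_{s,v}\le C\epsilon^2$. Also, almost surely only finitely many $Y_{s,v}$ exceed any given level, so the minimum in (8) is attained.

Comparing the minimizer with a fixed pair $(s,v)$ gives

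$$\tfrac12\|\tilde v_D-f\|^2\le\sup_{s',v'}Y_{s',v'}+\|v-f\|^2+K\epsilon^2\Delta_s-2\epsilon W(v-f).$$

Take the point $v\in\mathcal N_s$ nearest to $f$, use $|s|\le\Delta_s$, and average over $W$ and $f$. For every fixed model $s$ we obtain

$$E\|\tilde v_D-f\|^2\le C\big(E\operatorname{dist}^2(f,\mathcal F_s)+\epsilon^2\Delta_s+\epsilon^2\big). \tag{13}$$

Fix a Borel set $A$. Apply Lemma 3.2 to the restriction to $D$ of the minimizing space in (4). By (7), it yields $S\subset A$ with

$$\epsilon^2|S|+\int_A\operatorname{dist}^2(e_\omega,V_S)\,d\mu\le C(\bar R_\mu+\epsilon^2).$$

Let $s_b$ count the points of $S$ in the cell $b+[0,1)^d$, and let $B=\{b:s_b>0\}$. Since $f$ is real and $\operatorname{Re}V_S\subset\mathcal F_s$, inequality (13) gives

$$E\|\tilde v_D-f\|^2\le C\Big[(\bar R_\mu+\epsilon^2)\log L+\mu(A^c)+\epsilon^2\sum_{b\in B}\log(2+|b|)\Big]. \tag{14}$$

For (11), take $D=\Omega$ and $A=\{|\omega|\le\epsilon^{-1/\beta}\}$. Then $\mu(A^c)\le Q\epsilon^2$, $|B|\le|S|$, and each logarithm in the last sum is at most $CL$. If $\mu\in\mathcal M_\kappa$, take $A=\{|\omega|\le\kappa\}$, for which the last sum is bounded.

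For (10), let $w$ attain (3), and take $D=D_0$ and

$$A=\{|\omega|\le\epsilon^{-1/\beta},\ |\widehat w(\omega)|\ge1/2\}.$$

Then $\mu(A^c)\le Q\epsilon^2+4R_\mu$. Every $b\in B$ has $M_w(b)\ge c$, so Lemma 2.1 gives $\epsilon^2|B|\le C\epsilon^2\|w\|^2\le CR_\mu$. By Theorem 2.1, the right side of (14) is at most $CL^{d-1}\log L\,(R_\mu+\epsilon^2)$.

Finally, by stationarity, $\tilde v^{\,y}(y)-f(0)$ has the same law as $\tilde v_{D_0}(y)-f(y)$. Jensen's inequality in (9) gives

$$E(f^*-f(0))^2\le|D_0|^{-1}E\|\tilde v_{D_0}-f\|^2_{L_2(D_0)},$$

which proves (10). □

## 4. A lower bound for adaptive filtering

Let $\Omega$ now be convex. At a boundary point nearest to the origin, a supporting hyperplane is tangent to the inscribed ball. After a rotation and a dilation we may therefore assume that

$$\{|t|<1\}\subset\Omega\subset\{t_d>-1\}\cap[-r,r]^d. \tag{15}$$

This changes $\epsilon$, $Q$ and $\kappa$ only by constant factors. We write $z=(z',z_d)$, and $\mathbf e_j$ for the coordinate vectors.

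Put $a=3/4$ and $\tau=\min\{\kappa,1\}/2$, and fix an integer $\nu\ge d$, to be specified in terms of $\beta$ and $d$. The spectra in the lower bound lie close to the hypersurface

$$Z=\{z\in\mathbb C^d:\ (z\cdot z-\tau^2)^\nu=\cos az_d-\cos a\tau\},$$

which is invariant under $z\mapsto-z$.

Waves with frequencies in $Z$ obey a mean value formula. To see this, multiply a fundamental solution of the elliptic operator $(-\Delta-\tau^2)^\nu$ by a smooth cutoff equal to one near $0$ and supported in $\{|t|\le1/8\}$. The result $G$ satisfies $(-\Delta-\tau^2)^\nu G=\delta_0-\phi$, where $\phi$ is smooth and supported in the same ball. Define $w_*$ by

$$\widehat w_*(\omega)=\widehat\phi(\omega)+\widehat G(\omega)(\cos a\omega_d-\cos a\tau).$$

Since $(|\omega|^2-\tau^2)^\nu\widehat G=1-\widehat\phi$, we have, for real $\omega$,

$$\operatorname{supp}w_*\subset\{|t|\le7/8\},\qquad|\widehat w_*(\omega)|\le C(1+|\omega|)^{-2\nu},\qquad\widehat w_*(\omega)=1\ \text{ if }\omega\in Z. \tag{16}$$

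By the implicit function theorem, near $(0,\tau)$ the set $Z$ is a graph $z_d=\psi(z')$, where $\psi$ is analytic and is real for real $z'$. Fix $\rho>0$ such that $\psi$ is analytic near the polydisc $|z'|_\infty\le\rho$ and $|(z',\psi(z'))|\le3\tau/2$ there. Put $\rho_1=\rho/100$.

By (16), a kernel of bounded norm can make $1-\widehat w$ vanish on $Z$. The next lemma shows that vanishing to second order is much more expensive, even approximately and on a small piece of $Z$.

**Lemma 4.1.** *Assume (15). Let $n$ be sufficiently large and put $q=n/\log^2n$. Suppose that $w\in L_2(\Omega)$, that $M_w(0)\le n^d$, and that $g=1-\widehat w$ satisfies*

$$|g|\le e^{-n},\quad|\partial_dg|\le e^{-n}\qquad\text{at }(z',\psi(z'))\text{ for all }z'\in\mathbb C^{d-1},\ |z'|_\infty\le\rho_1 .$$

*Then $\int_{\mathbb R}|\widehat w(x',x)|^2dx\ge c$ for every $x'\in\mathbb R^{d-1}$ with $q/2\le|x'|\le q$.*

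*Proof.* All limits are as $n\to\infty$ and are uniform in $w$ and $x'$. Put $\lambda=|x'|$ and define $y$ by $e^{ay}=2\lambda^{2\nu}$, so that $y\asymp\log n$.

Consider $z=iy+2\pi l/a+v$, with $l\in\mathbb Z$, $|l|\le y$ and $|v|\le1$. After division by $\lambda^{2\nu}$, the condition $(x',z)\in Z$ reads $1-e^{-iav}+o(1)=0$. By Rouché's theorem there are points

$$z_l=iy+2\pi l/a+o(1),\qquad(x',z_l)\in Z,\qquad|l|\le y .$$

*Step 1: smallness propagates to these points.* Let $F$ be $g$ or $\partial_dg$. The bound on $M_w(0)$ and Cauchy's estimate give $|F(z)|\le Cn^de^{C|z|}$ on $\mathbb C^d$. For $z\in\mathbb C$ set

$$U(z)=\max\big\{\log|F(\zeta x'/\lambda,z)|:\ (\zeta^2+z^2-\tau^2)^\nu=\cos az-\cos a\tau\big\}.$$

The roots $\zeta$ of this monic polynomial depend continuously on $z$, and they are locally analytic off a discrete set. Hence $U$ is subharmonic or identically $-\infty$. As $z\to\tau$, all the roots tend to zero. So the hypothesis gives $U\le-n$ on a fixed disc $|z-\tau|\le r_1$.

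In the strip $|\operatorname{Im}z|\le h$, where $h=y+1$, the roots satisfy $|\zeta|\le C(q+|z|)$. Also $\operatorname{Re}(z^2)+h^2\ge(\operatorname{Re}z)^2$ there. Therefore the subharmonic function $U_1=U-\operatorname{Re}(z^2)-h^2$ is at most $Cq$ in the strip and at most $-n$ on the disc.

The Green function of the strip with pole $\tau$ is

$$\mathcal G(z)=-\log\Big|\tanh\frac{\pi(z-\tau)}{4h}\Big|.$$

It is at most $2\log h$ on the circle $|z-\tau|=r_1$. The maximum principle for subharmonic functions bounded above gives

$$U_1\le Cq-\frac{n\,\mathcal G}{2\log h}$$

in the strip outside the disc.

We have $|\operatorname{Re}z_l|\le Ch$ and $|\operatorname{Im}z_l|\le h-1/2$. The identity

$$1-|\tanh(u+iv)|^2=\frac{2\cos2v}{\cosh2u+\cos2v}$$

then shows that $\mathcal G(z_l)\ge c/h$. Since $q+h^2=o(n/(h\log h))$, we conclude that

$$|g(x',z_l)|\le e^{-2q},\qquad|\partial_dg(x',z_l)|\le e^{-2q},\qquad|l|\le y. \tag{17}$$

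*Step 2: there are too many approximate double zeros.* Put $\varphi(t_d)=\int w(t',t_d)e^{ix'\cdot t'}dt'$. By (15), $\varphi$ is supported in $[-1,r]$. The integral in the lemma equals $2\pi\|\varphi\|^2$, so it suffices to prove that $\|\varphi\|_{L_1}>0.01$.

Suppose not, and consider

$$H(z)=e^{iz}g(x',z)=e^{iz}-\int\varphi(t)e^{iz(t+1)}dt .$$

Then $|H|\le1.01$ in the closed upper half-plane, and $|H(i)|\ge e^{-1}-0.01>0.35$.

Let $B(z)=\prod_{|l|\le y}(z-z_l)/(z-\bar z_l)$. On each circle $|z-z_l|=e^{-q}$, Taylor's formula and (17) give $|H|\le Ce^{-2q}$, whereas

$$|B|\ge e^{-q}(Cy)^{-2y-1}=e^{-q(1+o(1))}.$$

So $|H|\le|B|^{5/3}$ on these circles. On the real axis $|B|=1$. Apply the maximum principle to $\log|H|-\frac53\log|B|$ in the half-plane with the small discs removed. It yields $|H(i)|\le1.01\,|B(i)|^{5/3}$. But

$$-\log|B(i)|=\frac12\sum_{|l|\le y}\log\Big(1+\frac{4\operatorname{Im}z_l}{|z_l-i|^2}\Big)\longrightarrow\int_{-1}^1\frac{2\,dx}{1+(2\pi x/a)^2}=\frac{2a}\pi\arctan\frac{2\pi}a>\frac23 .$$

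Thus $|H(i)|\le1.01\,e^{-10/9}<0.34$ for large $n$, a contradiction. □

**Theorem 4.1.** *Let $d\ge2$, let $\Omega\ni0$ be bounded, open and convex, let $\beta,Q,\kappa>0$, and let the signal be Gaussian. There are $\gamma,c,C>0$ such that the following hold.*

*(i) For all sufficiently small $\epsilon$, every integer $1\le J\le\epsilon^{-\gamma}$ and every filter $\tilde f$, there is $\mu\in\mathcal M$ with*

$$R_\mu\le CJ\epsilon^2\qquad\text{and}\qquad E_\mu(\tilde f-f(0))^2\ge cJ\epsilon^2\Big(\frac L{\log^3L}\Big)^{d-1}.$$

*If $J=1$, one can take $\mu\in\mathcal M_\kappa$.*

*(ii) For every family of filters $(\tilde f_\epsilon)$ there is a single $\mu\in\mathcal M_\kappa$ such that, along a sequence $\epsilon\to0$,*

$$E_\mu(\tilde f_\epsilon-f(0))^2\ge L^{d-1}(\log L)^{-3d}(R_\mu+\epsilon^2).$$

*Remark 4.1.* Theorem 3.1 and part (i) with $J=1$ prove (2), both for $\mathcal M$ and for $\mathcal M_\kappa$. Larger values of $J$ show that over $\mathcal M$ the loss is multiplicative: it cannot be absorbed in a remainder term $\epsilon^2L^C$. The exact power of $\log L$ in (2) is not determined here.

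*Proof.* In the normalization (15), take

$$\gamma=\frac1{16+8\beta},\quad\nu\ge\max\Big\{d,\frac1{2\gamma}\Big\},\quad\Lambda=\epsilon^{-\gamma},\quad\delta=\epsilon^{1/3},\quad n=\Big\lfloor\frac{c_0L}{\log L}\Big\rfloor,\quad\theta=n^{-3dn}.$$

(Halving $\gamma$ afterwards accounts for the dilation.) Here $c_0\le1/(36d)$ is a small constant. Then $n^n\le\epsilon^{-c_0}$, $\theta\ge\epsilon^{1/12}$, and $q=n/\log^2n\asymp L/\log^3L$. For small $\epsilon$ we also have $Jn^d\le\epsilon^{-2\gamma}$.

*Step 1: a random spectrum.* Let

$$\Gamma=\{\rho_1/n,2\rho_1/n,\dots,\rho_1\}^{d-1},\qquad\Gamma^*=\Gamma\cup(\Gamma+\theta\mathbf e_1),\qquad S=\{(x',\psi(x')):x'\in\Gamma^*\}\subset Z .$$

The points of $S$ above $x'$ and $x'+\theta\mathbf e_1$, for $x'\in\Gamma$, are called twins. For $0\le k<J$ and $\omega\in S$ write $\omega_k=\omega+k\Lambda\mathbf e_1$, and put

$$f(t)=\epsilon^{1/2}\sum_{k,\omega}\operatorname{Re}\Big[(A_{k\omega}+\delta\xi_{k\omega})\,e^{i(\omega_k+\delta\eta_{k\omega}\mathbf e_d)\cdot t}\Big].$$

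The variables $\eta_{k\omega}$ and the real and imaginary parts of $A_{k\omega}$ and $\xi_{k\omega}$ are independent standard normal.

Given $\eta$, the field $f$ is stationary and Gaussian. Its spectral measure $\mu_\eta$ has atoms of mass $\epsilon(1+\delta^2)/2$ at the points $\pm(\omega_k+\delta\eta_{k\omega}\mathbf e_d)$. The event $\mathcal E=\{\max|\eta_{k\omega}|\le L\}$ has probability tending to one. On this event,

$$\int(1+|\omega|)^{2\beta}d\mu_\eta\le C\epsilon^{1-2\gamma-4\beta\gamma}\le C\epsilon^{1/2}. \tag{18}$$

So $\mu_\eta\in\mathcal M$, and $\mu_\eta\in\mathcal M_\kappa$ if $J=1$.

*Step 2: the oracle risk on $\mathcal E$.* Let $S_k=\{\pm(\omega+\delta\eta_{k\omega}\mathbf e_d):\omega\in S\}$. This set lies in the unit ball, and (16) gives $|1-\widehat w_*|\le C\delta L$ on it.

The projection $x\mapsto x'$ maps $S_k$ bijectively onto $\Gamma^*\cup(-\Gamma^*)$. For $x\in S_k$ define

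$$p_x(\omega)=\prod_{j<d}\ \prod_{b}\frac{\omega_j-b}{x_j-b},$$

where $b$ runs over the values other than $x_j$ that the $j$th coordinate takes on $S_k$. Then $p_x(x)=1$, and $p_x$ vanishes on the rest of $S_k$. There are at most $4dn$ factors. Every denominator has modulus at least $\rho_1/(2n)$, except for one of modulus $\theta$. Hence the absolute values of the coefficients of $p_x$ sum to at most $n^{Cn}$.

Let $\chi$ be a probability density supported in $\{|t|\le1/2\}$ with $\|\partial^\alpha\chi\|_{L_1}\le C^{|\alpha|+1}(|\alpha|!)^2$; the standard bump function has this property. Then $|\widehat\chi|\ge1/2$ on the unit ball, and

$$|p_x(\omega)\widehat\chi(\omega)|\le n^{Cn}(1+|\omega|)^{-2\nu},$$

with $C$ independent of $c_0$. Define $w_k$ by

$$\widehat w_k=\widehat w_*+\sum_{x\in S_k}\frac{1-\widehat w_*(x)}{\widehat\chi(x)}\,p_x\widehat\chi .$$

The kernel $w_k$ is supported in $\{|t|\le7/8\}$, and $\widehat w_k=1$ on $S_k$. Choose $c_0$ so small that $\delta Ln^{Cn}|S_k|\to0$. Then $|\widehat w_k|\le C(1+|\omega|)^{-2\nu}$.

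Now set $\widehat w=\sum_{|k|<J}\widehat w_{|k|}(\cdot-k\Lambda\mathbf e_1)$. On the support of $\mu_\eta$ we have $|1-\widehat w|\le C\Lambda^{-2\nu}\le C\epsilon$. Moreover, $\|w\|^2\le\|\widehat w\|_{L_\infty}\|\widehat w\|_{L_1}\le CJ$. By (3),

$$R_{\mu_\eta}\le CJ\epsilon^2\qquad\text{on }\mathcal E. \tag{19}$$

*Step 3: linearization.* Let

$$f^\circ(t)=\epsilon^{1/2}\sum_{k,\omega}\operatorname{Re}\Big[(A_{k\omega}+\delta\xi_{k\omega}+i\delta A_{k\omega}\eta_{k\omega}t_d)\,e^{i\omega_k\cdot t}\Big],$$

and let $X^\circ$ be the observation (1) with signal $f^\circ$. Then $f^\circ(0)=f(0)$ and

$$E\|f-f^\circ\|\le C\epsilon^{1/2}\delta^2J|S|\le C\epsilon^{7/6-2\gamma}=o(\epsilon).$$

Given $(A,\xi,\eta)$, the total variation distance between the laws of $X$ and $X^\circ$ is at most $\|f-f^\circ\|/\epsilon$. So the laws of $(f(0),X)$ and $(f^\circ(0),X^\circ)$ are at total variation distance $o(1)$.

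Given $A$, the pair $(f^\circ(0),X^\circ)$ is jointly Gaussian. Hence, given $(A,X^\circ)$, the value $f^\circ(0)$ is normal with variance

$$V(A)=\inf_w\Big\{\epsilon^2\|w\|^2+\epsilon^{5/3}\sum_{k,\omega}\Big[|g(\omega_k)|^2+\big(\operatorname{Re}(A_{k\omega}\,\partial_dg(\omega_k))\big)^2\Big]\Big\}, \tag{20}$$

where $g=1-\widehat w$ and $w\in L_2(\Omega)$ is real.

*Step 4: a lower bound for $V(A)$.* Call $k$ good if, for all twins $\omega,\omega^*$,

$$|A_{k\omega}|\le n,\qquad|A_{k\omega^*}|\le n,\qquad|\operatorname{Im}(A_{k\omega}\overline{A_{k\omega^*}})|\ge n^{-d}.$$

The imaginary part here has a bounded density, and there are $n^{d-1}$ pairs of twins. So each $k$ is good with probability at least $1-C/n$. By Markov's inequality, with probability tending to one at least $3J/4$ indices are good. We claim that in this case

$$V(A)\ge v^2,\qquad\text{where }v^2=c_1J\epsilon^2q^{d-1} \tag{21}$$

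and $c_1\in(0,1]$ is a constant.

It suffices to consider kernels $w$ for which the expression in braces in (20) is at most $J\epsilon^2q^{d-1}$. For such $w$ we have $\|w\|^2\le Jn^{d-1}$, and

$$|g(\omega_k)|\le\theta,\qquad|\operatorname{Re}(A_{k\omega}\,\partial_dg(\omega_k))|\le\theta, \tag{22}$$

because $\epsilon^{1/6}(Jn^d)^{1/2}\le\epsilon^{1/12}\le\theta$. By Lemma 2.1, at most $CJn^{-d-1}$ indices have $M_w(k\Lambda\mathbf e_1)>n^d$. Thus at least $J/2$ good indices have $M_w(k\Lambda\mathbf e_1)\le n^d$. Fix one of them.

Let $F_0(z')$ and $F_1(z')$ be the values of $g$ and $\partial_dg$ at $k\Lambda\mathbf e_1+(z',\psi(z'))$. Both functions are analytic and bounded by $Cn^d$ for $|z'|_\infty\le\rho$. In particular, the values of $F_1$ at twins differ by at most $Cn^d\theta$.

For $x'\in\Gamma$, (22) therefore bounds both $|\operatorname{Re}(A_{k\omega}F_1(x'))|$ and $|\operatorname{Re}(A_{k\omega^*}F_1(x'))|$ by $Cn^{d+1}\theta$. These are two real linear forms in $F_1(x')$, and their determinant has modulus at least $n^{-d}$. Solving for $F_1(x')$, and using (22) directly for $F_0$, gives

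$$\max_\Gamma|F_j|\le Cn^{2d+2}\theta,\qquad j=0,1 .$$

Interpolate $F_j$ on the product grid $\Gamma$. For $|z'|_\infty\le\rho_1$, the moduli of the Lagrange basis polynomials sum to at most $(2n)^{n(d-1)}\le n^{2dn}$. By Hermite's formula, the remainder in one variable is an integral over the circle of radius $\rho$ against a kernel of total mass at most $2(2/99)^n$. The remainder of the product interpolation is a signed sum of fewer than $2^d$ iterated integrals of this kind. Consequently, for large $n$,

$$|F_j(z')|\le Cn^{2dn+2d+2}\theta+Cn^d(2/99)^n\le e^{-n},\qquad|z'|_\infty\le\rho_1 .$$

Lemma 4.1 now applies to the kernel $w(t)e^{ik\Lambda t_1}$. It gives $\int|\widehat w(x',x)|^2dx\ge c$ whenever $q/2\le|x'-k\Lambda\mathbf e_1|\le q$. These annuli are disjoint for different $k$, because $\Lambda>2q$. Plancherel's identity yields $\|w\|^2\ge cJq^{d-1}$, which proves (21).

*Step 5: proof of (i).* A normal variable differs from any given number by at least one standard deviation with probability greater than $0.3$. By (21), every filter, even a randomized one, satisfies

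$$P\{|\tilde f(X^\circ)-f^\circ(0)|\ge v\}\ge0.3-o(1).$$

By Step 3, the same holds for $(f(0),X)$. Since $P(\mathcal E)\to1$, there is $\eta\in\mathcal E$ with

$$P_{\mu_\eta}\{|\tilde f-f(0)|\ge v\}\ge1/4 . \tag{23}$$

All the $o(1)$ terms are uniform in the filter. Together with (19), this proves (i).

*Step 6: proof of (ii).* We choose inductively noise levels $\epsilon_j\downarrow0$ and finitely supported measures $\mu_j$, using the construction above with $J=1$. Fix a small $\epsilon_0>0$, and suppose that $\mu_1,\dots,\mu_{j-1}$ have been chosen.

Let $f^{<}$ be an independent Gaussian field with spectral measure $\mu_1+\dots+\mu_{j-1}$. Distinct exponentials are linearly independent on a ball. So there is $u\in L_2$, supported in $\{|t|\le1/8\}$, with $\widehat u=1$ on the spectrum of $f^<$.

At noise level $\epsilon_j$, apply (23) to the randomized filter $X\mapsto\tilde f_{\epsilon_j}(X+f^<)-f^<(0)$, and call the resulting measure $\mu_j$. Let $w_0$ be its kernel from Step 2, and put $w=w_0+u-w_0*u$. This kernel is supported in the unit ball, and $1-\widehat w=(1-\widehat w_0)(1-\widehat u)$ vanishes on the support of $\mu_1+\dots+\mu_j$. The norm of $w$ has a bound that does not depend on $\epsilon_j$. Hence, by (18), we can take $\epsilon_j$ so small that

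$$\|w\|^2\le\log\log(1/\epsilon_j),\qquad\mu_j(\mathbb R^d)\le2^{-j}\epsilon_{j-1}^3 .$$

If $\epsilon_0$ is small enough, then $\mu=\sum_j\mu_j$ belongs to $\mathcal M_\kappa$. At $\epsilon=\epsilon_j$, the components with index greater than $j$ have total mass at most $\epsilon^3$. Using the kernel $w$ in (3), we get $R_\mu\le C\epsilon^2\log L$.

These later components change the joint law of the observation and the first $j$ components by $o(1)$ in total variation, and they change $f(0)$ by $o_P(\epsilon)$. So (23) gives $P_\mu\{|\tilde f_\epsilon-f(0)|\ge v/2\}\ge1/5$ for large $j$. Along the sequence $\epsilon_j$, the ratio of the risk of $\tilde f_\epsilon$ to $R_\mu+\epsilon^2$ is therefore at least $cL^{d-1}(\log L)^{-3d+2}$. This proves (ii). □
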